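# THE TRUST REGION AND PROJECTED GRADIENT RATES FOR NONCONVEX QUADRATIC PROGRAMMING ARE CONDITIONALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *For a nonconvex quadratic program with bounded feasible set, trust region interior point methods reach a complementarity gap ε in $O(1/\varepsilon)$ iterations, and the projected gradient method reaches a residual ε in $O(1/\varepsilon^2)$ iterations. We prove that no algorithm lowers either exponent, even on the unit cube and at the price of any polynomial factor in the input size. The result assumes indistinguishability obfuscation, injective pseudorandom generators, and the randomized strong exponential time hypothesis for circuits. It rests on an unconditional reduction, which encodes a verifiable computation of $T$ steps in a small quadratic program at a residual close to $T^{-1/2}$.*

Keywords: Quadratic programming, trust region, interior points, stationary points, conditional lower bounds.

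**Résumé.** – *Pour un programme quadratique non convexe à domaine borné, les méthodes de points intérieurs à région de confiance atteignent un écart de complémentarité ε en $O(1/\varepsilon)$ itérations, et le gradient projeté un résidu ε en $O(1/\varepsilon^2)$ itérations. Sous des hypothèses cryptographiques et une hypothèse de temps exponentiel, nous montrons qu'aucun algorithme polynomial en la taille des données n'améliore ces exposants.*

Mots clés : Optimisation quadratique, région de confiance, points stationnaires, complexité.

## 1. INTRODUCTION

The affine scaling method of Dikin [7] was carried over by Ye and Tse [23] and Ye [21] to the problem

$$\min f(x):=c^tx+\tfrac12x^tQx;\qquad x\in F:=\{x\in\mathbb R^n;\ Ax=b,\ x\ge0\},\tag{P}$$

where $F$ is bounded. Each iteration minimizes $f$ over an ellipsoid inscribed in $F$, which is tractable even when $Q$ is indefinite. Under nondegeneracy hypotheses, Bonnans and Bouhtou [4] proved convergence to a stationary point. They also found that the cost eventually decreases at a linear rate governed by the dimension and the radius alone. Tseng [19] later obtained linear convergence of the cost without nondegeneracy.

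These rates are asymptotic, and leave open how much work a nearly stationary point really costs. There are two usual measures of stationarity:

$$\operatorname{gap}(x):=\max_{y\in F}\nabla f(x)^t(x-y),\qquad \operatorname{res}(x):=\|x-\operatorname{proj}_F(x-\nabla f(x))\|.$$

The first is the least complementarity gap among dual feasible multipliers. The projected gradient method reaches $\operatorname{res}\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. For the gap, Ye [22] brought the exponent of $1/\varepsilon$ down from 2 to 1 by combining the ellipsoidal subproblem with a potential function; see also Haeser, Liu and Ye [11]. To our knowledge, neither exponent has been lowered by a method that is polynomial in the input size.

Two kinds of lower bounds are known. Oracle bounds go back to Vavasis [20], and Carmon, Duchi, Hinder and Sidford [5] showed that $\varepsilon^{-2}$ queries are needed for general functions with a Lipschitz gradient. Such bounds do not apply to (P), whose data are given explicitly.

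The second kind is computational. Hubáček and Yogev [12] gave cryptographic evidence that continuous local search is hard. Fearnley, Goldberg, Hollender and Savani proved that finding a stationary point is complete for the class CLS, first for smooth functions [8] and then for quadratic programs on a cube [9]. This remains true with two negative eigenvalues [24]. Completeness concerns exponentially small values of $\varepsilon$, however. It does not exclude a running time such as $L^{O(1)}\varepsilon^{-0.01}$, where $L$ is the bit size of the data.

We determine both exponents, under hypotheses (H1) and (H2) of section 4. The first is cryptographic, and the second says that exhaustive search is essentially optimal for circuit satisfiability. *Under these hypotheses, for no $\beta>0$ can a randomized algorithm reach $\operatorname{gap}\le\varepsilon$ in time $L^{O(1)}\varepsilon^{-1+\beta}$, or $\operatorname{res}\le\varepsilon$ in time $L^{O(1)}\varepsilon^{-2+\beta}$, even when $F$ is the unit cube.* Some hypothesis is needed, since (P) is solvable in polynomial time if P = NP. The dimension of our instances is a small power of $1/\varepsilon$. It has to grow, because in fixed dimension one can enumerate the faces.

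Section 2 encodes a long verifiable computation in the stationary points of a cubic polynomial. Section 3 passes to quadratic programs. Both are unconditional and contain the main new arguments. Section 4 derives the lower bounds, with consequences for potential games and smooth minimization.

Several ideas are borrowed. The starting problem is a variant of the sink-of-verifiable-line problem [1, 3], and the proof of its hardness adapts arguments of [3, 10]. Exhaustive search was turned into a verifiable computation in [2, 6]. Chains of variables that switch on one after another appear in [5], and geometric weights are classical in local search [18]. What is new is a nesting of such chains that creates no spurious stationary point, and whose weights span a range not much larger than the number of steps simulated.

## 2. THE BASIC CONSTRUCTION AND ITS STATIONARY POINTS

A *line* of length $T$ consists of two Boolean circuits $V,S$ and a string $w_0$, with the following promise. For each $i\in\{0,\dots,T\}$ exactly one string $w_i$ satisfies $V(i,w_i)=1$, and for $i=0$ it is the given one. An index $i<T$ is a *break* if $S(i,w_i)\ne w_{i+1}$. To *solve* the line is to find a break or the string $w_T$. This can be done by applying $S$ at most $T$ times. The *size* $s\ge\log_2T$ of the line is its total number of wires.

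In this section and the next, $T=M^\ell$, where $\ell\ge1$ and $M$ is a power of 4.

**States and penalties.** Let $V^+$ be a circuit which, on input $(i,w)$, computes $V(i,w)$ and the numbers $i+M^{j-1}$ modulo $2T$, for $j=1,\dots,\ell$. The *state* $a_i\in\{0,1\}^N$ is the list of all wire values of $V^+$, inputs included, at $(i,w_i)$.

Let $S^+$ be a circuit with $G$ gates which reads $(i,w)$ from a string of $N$ bits and returns, on $N$ distinct gates, the wire values of $V^+$ at $(i+1,S(i,w))$. Thus $S^+(a_i)=a_{i+1}$ unless $i$ is a break. We may take $N,G=O(s^2)$.

We assume that each gate is the negation $z$ of a wire $x$, or the conjunction $z$ of two distinct wires $x,y$. Following [16], its *penalty* is respectively

$$1-x-z+2xz\qquad\text{or}\qquad xy-2xz-2yz+3z.$$

At a Boolean point this is a nonnegative integer, which vanishes exactly when the gate is correct. For vectors of equal length put

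$$d(x,y):=\sum_k(x_k+y_k-2x_ky_k).$$

This is the multilinear extension of the Hamming distance. On the unit cube, its partial derivatives lie in $[-1,1]$.

For $1\le j\le\ell$ and $a,a'\in[0,1]^N$, let $\Psi_j(a,a')$ be the sum of:

- the penalties of all gates of $V^+$ at $a'$;
- one minus the coordinate of $a'$ that carries $V(i,w)$;
- the distance $d$ between the coordinates of $a'$ that carry $i$ and those of $a$ that carry $i+M^{j-1}$.

Then $\Psi_j$ is multilinear and quadratic, with nonnegative integer values at Boolean points. If $i+M^{j-1}\le T$, the only Boolean zero of $\Psi_j(a_i,\cdot)$ is $a_{i+M^{j-1}}$.

Let $\pi_1,\dots,\pi_G$ be the penalties of the gates of $S^+$, in topological order. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial. Fix a power of 4, $B=O(s^2)$, which is at least $4$, $N$, $G$, $\sum_r\|\pi_r\|_1$ and every $\|\Psi_j\|_1$. We assume $M\ge B$ and set

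$$\eta:=\frac1{8B},\quad \alpha:=\frac1{64B^2},\quad R:=1024MB^3,\quad \kappa:=\frac{\alpha}{RM},\quad\gamma:=\frac\kappa4,\quad W_j:=R^{j-\ell}.\tag{2.1}$$

**Variables.** All variables lie in $[0,1]$, and each has a *level* $j\in\{0,\dots,\ell\}$. The task of level $j$ is to advance $M^j$ steps from an input $u^j\in[0,1]^N$. The top input is the constant $u^\ell:=a_0$.

Level 0 has a scalar *register* $y_r$ and a *flag* $g_r$ for each gate $r=1,\dots,G$ of $S^+$. The penalties $\pi_r$ are evaluated with input wires $u^0$ and gate values $y_1,\dots,y_G$. The output $o^0$ is the vector of registers of the output gates. We put $P_r:=\pi_1+\dots+\pi_r$.

Level $j\ge1$ has registers $y_1,\dots,y_M\in[0,1]^N$ and flags $g_1,\dots,g_M$. The input $u^{j-1}$ of the level below also belongs to level $j$. We put

$$y_0:=u^j,\qquad o^j:=y_M,\qquad P_r:=\sum_{q=1}^r\Psi_j(y_{q-1},y_q).$$

We omit the level from $y_r$, $g_r$ and $P_r$ when it is clear. At every level $g_0:=1$. The last flag of level $j$ is denoted by $g_*^j$.

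**The cost.** Define $E:=\sum_{j=0}^\ell W_jE_j$, where

$$E_0:=\sum_{r=1}^Gg_r(P_r-\eta)+\alpha\sum_{r=0}^{G-1}g_r\pi_{r+1},\tag{2.2}$$

and, for $j\ge1$, with $\theta_q:=g_q-g_{q+1}$,

$$E_j:=\sum_{r=1}^Mg_r(P_r-\eta)+\sum_{q=0}^{M-1}\theta_q\Big[\alpha\,d(u^{j-1},y_q)+\kappa\,g_*^{j-1}\,d(o^{j-1},y_{q+1})\Big].\tag{2.3}$$

The polynomial $E$ is multilinear of degree 3. The first sum in (2.3) rewards a correct initial sequence of registers. The second hands the last correct register to the level below, and draws the next register towards the answer.

Given a function of variables with levels, we call a point $x$ of the cube *$\tau$-settled* if, for each variable $x_v$ of each level $j$, the partial derivative $\partial_v$ of the function satisfies

$$\partial_v\le\tau W_j\ \text{ if }x_v>0,\qquad\partial_v\ge-\tau W_j\ \text{ if }x_v<1.\tag{2.4}$$

The main result of this section is the following.

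THEOREM 2.1: *Let $M\ge B$. At every $\gamma$-settled point of $E$, either $o^\ell=a_T$, or $u^0=a_i$ for some break $i$.*

We fix a $\gamma$-settled point. Level $j$ is *loaded with $i$* if $u^j=a_i$ and $i+M^j\le T$. Its registers then have Boolean *targets*. For $j\ge1$ the target of $y_r$ is $a_{i+rM^{j-1}}$. For $j=0$ it is the value of gate $r$ of $S^+$ on input $a_i$.

For a variable $x_v$ of level $j$ with target $\bar x_v\in\{0,1\}$, let $D_v:=(1-2\bar x_v)\partial_v$ be the derivative away from the target. By (2.4),

$$D_vE>\gamma W_j\quad\Longrightarrow\quad x_v=\bar x_v.\tag{2.5}$$

LEMMA 2.1: *Suppose that level $j$ is loaded, and let $g_r$, $r\ge1$, be one of its flags.*

(i) *If $g_r>0$, then $D_vP_r\ge\frac12$ for every coordinate $x_v$ of $y_1,\dots,y_r$.*

(ii) *If $y_1,\dots,y_r$ equal their targets, then $g_r=1$.*

*Proof:* The second sum of (2.2) or (2.3) contributes at most $2\alpha B=\eta/4$ in absolute value to $W_j^{-1}\partial E/\partial g_r$. Level $j+1$ contributes only when $g_r$ is the last flag, and then at most $R\kappa MN\le\eta/8$. Hence

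$$\big|W_j^{-1}\partial E/\partial g_r-(P_r-\eta)\big|\le3\eta/8.$$

Since $\gamma\le\eta/8$, point (ii) follows from (2.4). For the same reason, $g_r>0$ implies $P_r\le2\eta=1/(4B)$.

Regard $P_r$ as a multilinear function of $y=(y_1,\dots,y_r)$. At Boolean points it is a nonnegative integer and vanishes only at the target $\bar y$. Let $Y$ have independent Boolean coordinates with mean $y$. Then

$$P_r(y)=\mathbb E\,P_r(Y)\ge\Pr(Y\ne\bar y)\ge\|y-\bar y\|_\infty.$$

At $\bar y$, the derivative $D_vP_r$ equals the value of $P_r$ at a neighbouring vertex, so it is at least 1. This derivative is affine. It is $2B$-Lipschitz in the maximum norm, by the choice of $B$ and because a register occurs in at most two terms $\Psi_j$. So $P_r\le1/(4B)$ gives $D_vP_r\ge\frac12$. □

The theorem rests on the next proposition.

PROPOSITION 2.1: *Suppose that $u^0$ is not the state of a break. If level $j$ is loaded with $i$, then $g_*^j=1$ and $o^j=a_{i+M^j}$.*

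*Proof:* We use induction on $j$. Within a level, we show by induction on $r$ that $y_r$ equals its target and $g_r=1$. Assume this for all smaller indices. By Lemma 2.1 (ii), it is enough to treat $y_r$.

Put $\sigma:=\sum_{q\ge r}g_q$, and let $x_v$ be a coordinate of $y_r$. By Lemma 2.1 (i), the first sum of $E_j$ contributes at least $\sigma/2$ to $W_j^{-1}D_vE$. Level $j+1$ contributes only if $x_v$ is an output coordinate, and then at most $R\kappa Mg_*^j\le\alpha\sigma$ in absolute value.

(a) *The case $j=0$.* The inputs of gate $r$ are correct and $g_{r-1}=1$, so the term $\alpha g_{r-1}\pi_r$ contributes at least $\alpha$. The later terms of the second sum contribute at least $-\alpha B\sigma$. Therefore

$$W_0^{-1}D_vE\ge\sigma/2-\alpha\sigma-\alpha B\sigma+\alpha\ge\alpha>\gamma,$$

and (2.5) applies. At the end of the induction on $r$ we get $o^0=S^+(a_i)=a_{i+1}$, since $i$ is not a break.

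(b) *The case $j\ge1$.* The term $\alpha\theta_rd(u^{j-1},y_r)$, present when $r<M$, contributes at least $-\alpha\sigma$. Thus

$$W_j^{-1}D_vE\ge\sigma/4+p_v,\qquad p_v:=\kappa\,\theta_{r-1}\,g_*^{j-1}\,D_vd(o^{j-1},y_r).\tag{2.6}$$

We have $|p_v|\le\kappa$. If $\sigma\ge8\kappa$, the right-hand side of the inequality is at least $\kappa>\gamma$, and we are done.

Suppose that $\sigma<8\kappa$, so that $\sigma\le1/8$. Then

$$\theta_q=0\ \ (q<r-1),\qquad\theta_{r-1}\ge1-\sigma,\qquad\sum_{q\ge r}|\theta_q|\le2\sigma.$$

Give $u^{j-1}$ the Boolean target $y_{r-1}$, and let $x_{v'}$ be one of its coordinates. This variable occurs only in $E_j$ and $E_{j-1}$, and

$$|\partial_{v'}E_{j-1}|\le2MB.\tag{2.7}$$

Indeed, for $j\ge2$ it enters each of the $M$ polynomials $P_q$ of level $j-1$ through their first term only, and it enters the second sum once. This gives the bound $MB+\alpha$. For $j=1$ the bound is $GB+\alpha B$, and $G\le M$.

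It follows that

$$W_j^{-1}D_{v'}E\ge\alpha(1-3\sigma)-2MB/R\ge5\alpha/8-\alpha/8>\gamma.$$

By (2.5), $u^{j-1}=y_{r-1}$. So level $j-1$ is loaded with $i+(r-1)M^{j-1}$. By the induction on $j$, we have $g_*^{j-1}=1$, and $o^{j-1}$ is the target of $y_r$. Hence $p_v=\kappa\theta_{r-1}>\gamma$, and (2.6) and (2.5) show that $y_r$ equals its target. □

*Proof of Theorem 2.1:* Level $\ell$ is loaded with 0. Apply Proposition 2.1 to it. □

*Remark 2.1:* The bound (2.7) is linear in $M$. For this reason consecutive weights need only differ by a factor $Ms^{O(1)}$, and $W_\ell/W_0=Ts^{O(\ell)}$. The other powers of $M$, such as $1/\gamma$, are paid once and do not accumulate over the levels. The factor $g_*^{j-1}$ in (2.3) is what permits the same $\kappa$ at every level: an output is disturbed only in proportion to the force that holds it in place.

## 3. THE EXTENSION TO QUADRATIC PROGRAMS

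We now consider the problem

$$\min f(x);\qquad x\in[0,1]^n,\tag{PB}$$

which takes the form (P) after slack variables are added. We call it *normalized* if $\sum_i|c_i|+\sum_{i,k}|Q_{ik}|\le1$. In that case $\|Q\|\le1$, and $f$ varies by at most 1 on the cube. Throughout this section, the exponent in $M^{O(1)}$ is an absolute constant, independent of $\ell$.

THEOREM 3.1: *There is an absolute constant $C$ with the following property. Consider a line of size $s$ and length $T=M^\ell$, where $M\ge Cs^2$ is a power of 4. In time $M^{O(1)}$ one can construct a rational number*

$$\varepsilon_0\ge T^{-1/2}(Cs)^{-3\ell}M^{-C}$$

*and two normalized instances of (PB), with costs $f$ and $\tilde f$, such that $\tilde f$ is multilinear and a solution of the line can be computed in polynomial time from*

(i) *any feasible point with $\operatorname{res}\le\varepsilon_0$ for $f$, or*

(ii) *any feasible point with $\operatorname{gap}\le\varepsilon_0^2$ for $\tilde f$.*

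We first remove the cubic terms. This is inexpensive because Theorem 2.1 tolerates an error that is polynomially small in $M$, relative to the weight of each level.

LEMMA 3.1: *In time $M^{O(1)}$ one can construct a quadratic polynomial $E'=\sum_jW_jE_j'$, with additional variables, and a number $\gamma'=M^{-O(1)}$ such that:*

(i) *$\|E_j'\|_1\le M^{O(1)}$, and $E_j'$ involves only variables of levels $j-1$, $j$, $j+1$;*

(ii) *the original coordinates of a $\gamma'$-settled point of $E'$ form a $\gamma$-settled point of $E$.*

*Proof:* The polynomials $E_j$ have property (i), and their coefficients are integer multiples of $\kappa$. Note also that $\ell$, $R$ and $1/\kappa$ are at most $M^{O(1)}$.

Let $\omega xyz$ be a cubic monomial of $E_j$, so that $|\omega|\ge\kappa$. We use the identity

$$24xyz=(x+y+z)^3+(x-y-z)^3+(-x+y-z)^3+(-x-y+z)^3.$$

For each of these four linear forms $l$, put $t:=(3-l\operatorname{sign}\omega)/6$, which lies in $[0,1]$ on the cube. Then $\omega xyz$ equals $-9|\omega|\sum t^3$ plus a quadratic polynomial in $x,y,z$ with coefficients $O(|\omega|)$.

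Let $J\ge2$ be a power of 2. Replace each $-t^3$ by

$$H(t,\zeta):=\frac6{J^2}\sum_{p=1}^Jp\,\zeta_p\Big(\frac pJ-t\Big),$$

where $\zeta_1,\dots,\zeta_J$ are new variables of level $j$. This defines $E'_j$. Set $\gamma':=\kappa J^{-3}$.

The derivative of $E'$ with respect to $\zeta_p$ is $54W_j|\omega|pJ^{-2}(p/J-t)$. So at a $\gamma'$-settled point, $\zeta_p=1$ for $p\le tJ-1$ and $\zeta_p=0$ for $p\ge tJ+1$. Hence

$$\partial H/\partial t=-3t^2+O(1/J).$$

An original variable $x_v$ of level $j$ occurs only in $E_{j-1}$, $E_j$ and $E_{j+1}$. Therefore $|\partial_vE'-\partial_vE|\le W_jM^{O(1)}/J$. A suitable $J=M^{O(1)}$ makes this at most $\gamma W_j/2$. As $\gamma'\le\gamma/2$, we obtain (ii). Point (i) is clear from the construction. □

*Proof of Theorem 3.1:* Take $C$ large enough that $M\ge B$. For a variable $x_v$ of level $j$, put

$$h_v:=\sqrt{W_j},\qquad\varphi_v:=\partial_vE'/W_j.$$

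The number $h_v$ is rational and lies in $[R^{-\ell/2},1]$. By Lemma 3.1 (i), there is a power of 2, $1\le\Lambda\le M^{O(1)}$, such that every affine function $\varphi_v$ satisfies $\|\varphi_v\|_1\le\Lambda$. By Lemma 3.1 and Theorem 2.1, it suffices in each case to compute a $\gamma'$-settled point of $E'$.

(i) For each $v$ introduce two variables $\xi_v,\xi_v'\in[0,1]$, and write $x_v:=\xi_v/h_v$. With $K:=8\Lambda^2/\gamma'$, define

$$f_0(\xi,\xi'):=E'(x)+\frac K2\sum_v(\xi_v+\xi_v'-h_v)^2.$$

The variables of $E_j'$ have $h_v\ge\sqrt{W_j/R}$. So the substitution $x_v=\xi_v/h_v$, together with the factor $W_j$, multiplies each coefficient of $E'_j$ by at most $R$. Hence $\|f_0\|_1\le M^{O(1)}$. We drop the constant term and divide by an integer $Z=M^{O(1)}$ to get a normalized cost $f$.

Take a point with $\operatorname{res}\le\varepsilon_0$ and make one projected gradient step of unit stepsize. Since $\|Q\|\le1$, at the new point $(\xi,\xi')$ the vector $-\nabla f$ is within $2\varepsilon_0$ of the normal cone of the cube. Put $\tau:=\gamma'/4$, and require

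$$2Z\varepsilon_0\le\tau R^{-\ell/2}.\tag{3.1}$$

With $\rho_v:=K(x_v+\xi_v'/h_v-1)$, we have

$$\partial f_0/\partial\xi_v=h_v(\varphi_v(x)+\rho_v),\qquad\partial f_0/\partial\xi_v'=h_v\rho_v.$$

Each of these derivatives is at most $\tau h_v$ if its variable is positive, and at least $-\tau h_v$ if its variable is less than 1. We draw three consequences.

First, $\rho_v\ge-\tau$ always holds, since $\xi_v'=1$ implies $\rho_v\ge0$. Therefore $x_v>0$ implies $\varphi_v(x)\le2\tau$.

Second, let $x_v<1$. Then $\xi_v<1$. Also $\rho_v\le\tau$, since $\xi_v'=0$ implies $\rho_v<0$. Therefore $\varphi_v(x)\ge-2\tau$.

Third, suppose that $X:=\max_vx_v>1$. At a maximizing index,

$$K(X-1)\le\rho_v\le\tau+\Lambda X\le2\Lambda X,$$

so $X\le1+4\Lambda/K$.

Now replace every $x_v$ by $\min(x_v,1)$. Each $\varphi_v$ changes by at most $4\Lambda^2/K=\gamma'/2$, so the resulting point is $\gamma'$-settled.

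(ii) Let $J':=4\Lambda/\gamma'$. In $E'$, replace each $x_v$ by the mean of $J'$ new variables $x_{v,p}\in[0,1]$, and delete all the monomials $x_{v,p}^2$. This gives a multilinear quadratic $\tilde f_0$. We normalize it as above, by an integer $\tilde Z=M^{O(1)}$, to get $\tilde f$. If $x$ denotes the vector of means, then

$$\Big|\frac{J'}{h_v^2}\,\frac{\partial\tilde f_0}{\partial x_{v,p}}-\varphi_v(x)\Big|\le\frac\Lambda{J'}=\frac{\gamma'}4.$$

On a cube, the gap is the sum over all coordinates $z$ of $z(\partial_z)_++(1-z)(-\partial_z)_+$. Summing over the copies of $x_v$, we see that the gap of $\tilde f_0$ is at least

$$h_v^2\Big[x_v\big(\varphi_v(x)-\gamma'/4\big)_++(1-x_v)\big(-\varphi_v(x)-\gamma'/4\big)_+\Big].$$

Require

$$\tilde Z\varepsilon_0^2\le R^{-\ell}\gamma'/(4J').\tag{3.2}$$

Suppose that the gap of $\tilde f$ is at most $\varepsilon_0^2$. Then $x_v>1/J'$ implies $\varphi_v(x)\le\gamma'/2$, and $x_v<1-1/J'$ implies $\varphi_v(x)\ge-\gamma'/2$. Move every $x_v$ lying within $1/J'$ of a bound to that bound. Each $\varphi_v$ changes by at most $\gamma'/4$, so the resulting point is $\gamma'$-settled.

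Finally, (3.1) and (3.2) hold for $\varepsilon_0:=R^{-\ell/2}M^{-C}$ when $C$ is a large enough integer. Moreover $R^{\ell/2}=T^{1/2}(32B^{3/2})^\ell\le T^{1/2}(Cs)^{3\ell}$. □

## 4. OPTIMALITY OF THE TWO RATES

Two families of distributions indexed by $\lambda$ are *indistinguishable* if every family of circuits of size polynomial in $\lambda$ separates them with advantage $\lambda^{-\omega(1)}$.

An *indistinguishability obfuscator* is a randomized algorithm, polynomial in $\lambda$ and in the size of its input, that turns a circuit into another one computing the same function. Its outputs on two equivalent circuits of the same polynomial size must be indistinguishable.

A *pseudorandom generator* is a polynomial time map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform string is indistinguishable from a uniform string.

Our first hypothesis is:

**(H1)** *There exist an indistinguishability obfuscator and an injective pseudorandom generator.*

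Such a generator exists if one-way permutations do. Obfuscators were constructed from well-studied assumptions by Jain, Lin and Sahai [14]. The second hypothesis is:

**(H2)** *For no $\beta>0$ can a randomized algorithm decide the satisfiability of circuits $\mathcal C$ with $m$ inputs in time $2^{(1-\beta)m}|\mathcal C|^{O(1)}$.*

It follows from the randomized form of the strong exponential time hypothesis [13]. Randomized algorithms are required to succeed with probability at least 2/3.

THEOREM 4.1: *Assume* (H1) *and* (H2)*, and let $\beta\in(0,1)$. Consider normalized instances of (PB) of bit size $L$, with an accuracy $\varepsilon\in(0,1)$. Then:*

(i) *No randomized algorithm finds a feasible point with $\operatorname{res}\le\varepsilon$ in time $L^{O(1)}\varepsilon^{-2+\beta}$.*

(ii) *No randomized algorithm finds a feasible point with $\operatorname{gap}\le\varepsilon$ in time $L^{O(1)}\varepsilon^{-1+\beta}$, even if $Q$ has zero diagonal.*

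The proof combines two propositions. The first needs no hypothesis.

PROPOSITION 4.1: *If an algorithm as in* (i) *or* (ii) *exists, then every line of size $s$ and length $T$ can be solved in randomized time $s^{O(1)}T^{1-\beta/4}$.*

*Proof:* Fix a large integer $\ell$, and let $M$ be the least power of 4 with $M^\ell\ge T$. Extend the line to length $M^\ell\le4^\ell T$ by repeating $w_T$. This creates no break and keeps the size $O(s)$; we still denote it by $s$.

If $M<Cs^2$, then $T\le s^{O(1)}$ and we follow the line step by step.

Otherwise we apply Theorem 3.1 and run the algorithm with accuracy $\varepsilon_0/2$ or $\varepsilon_0^2/2$. Both measures are Lipschitz continuous, with constants polynomial in $n$. We may therefore truncate the output to $O(\log(n/\varepsilon_0))$ binary digits before decoding it. The total time is at most

$$M^{k}\varepsilon_0^{-2+\beta}\le M^{k+2C}(Cs)^{6\ell}(4^\ell T)^{1-\beta/2},$$

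where $k$ depends on the algorithm but not on $\ell$. Since $M\le4T^{1/\ell}$, it suffices to take $\ell\ge4(k+2C)/\beta$. □

For the second proposition we use a standard consequence of the existence of pseudorandom generators; see [17].

LEMMA 4.1: *Under* (H1)*, there are functions $\Phi_K:\{0,1\}^\lambda\to\{0,1\}^\lambda$, computable in polynomial time from a random key $K$, with the following property. For each point $k$, one can derive in polynomial time a punctured key $K_k$ that evaluates $\Phi_K$ at all points except $k$. The pair $(K_k,\Phi_K(k))$ is indistinguishable from $(K_k,U)$, where $U$ is uniform and independent.*

PROPOSITION 4.2: *Under* (H1) *and* (H2)*, for no $\beta'\in(0,1)$ can all lines be solved in randomized time $s^{O(1)}T^{1-\beta'}$.*

*Proof:* Suppose that such a solver exists. Let $\mathcal C$ be a circuit with $m$ inputs, and identify its assignments with the integers less than $T:=2^m$. Put $\lambda:=|\mathcal C|+m+\lceil T^{1/q}\rceil$, where $q$ is a constant. Draw a key $K$, and let $\Pi$ be the following circuit with input $(i,w)$.

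1) If $i>T$ or $w\ne\Phi_K(i)$, reject.

2) Otherwise accept. Return $\Phi_K(i+1)$ if $i<T$ and $\mathcal C(i)=0$, and the zero string if not.

We pad $\Pi$, and its variants below, to a common size polynomial in $\lambda$. An obfuscation of $\Pi$, together with $w_0:=\Phi_K(0)$, defines a line: $V$ is the acceptance bit and $S$ is the returned string. Every break satisfies $\mathcal C$.

We run the solver and answer "satisfiable" if it returns a satisfying assignment. The time is $\lambda^{O(1)}T^{1-\beta'}$, where the exponent of $\lambda$ does not depend on $q$. For large $q$ this is at most $|\mathcal C|^{O(1)}T^{1-\beta'/2}$. To contradict (H2), it remains to show that the solver returns $w_T$ with negligible probability when $\mathcal C$ is satisfiable.

Let $\mathcal C(i_0)=1$. As in [3], we erase the line beyond $i_0$, one index at a time. For $i_0\le k\le T$, let $\Pi_k$ act as $\Pi$, except that it rejects whenever $i_0<i\le k$. Thus $\Pi_{i_0}=\Pi$.

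Let $k>i_0$. At index $k-1$, the circuit $\Pi_{k-1}$ either rejects or returns zero. So it needs $\Phi_K(k)$ only for the test at index $k$. We make four changes.

a) Replace $K$ by $K_k$, and the test at index $k$ by $\Gamma(w)=Y$, where $Y:=\Gamma(\Phi_K(k))$. The function computed is the same, because $\Gamma$ is injective.

b) Replace $Y$ by $\Gamma(U)$ with $U$ uniform, using Lemma 4.1. Since $k\ge1$, the string $w_0$ can be computed from $K_k$.

c) Replace $Y$ by a uniform string, using the pseudorandomness of $\Gamma$.

d) Replace the circuit by $\Pi_k$. Except with probability $2^{-\lambda}$, the string $Y$ is outside the range of $\Gamma$, and the two circuits are then equivalent.

After each change, the pair formed by the obfuscated circuit and $w_0$ is indistinguishable from the previous pair. There are at most $4T\le4\lambda^q$ changes in all, so the pairs obtained from $\Pi$ and $\Pi_T$ are indistinguishable.

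Consider the test that runs the solver for its allotted time, and checks whether the obfuscated circuit accepts the output at index $T$. This test has size polynomial in $\lambda$. It never succeeds for $\Pi_T$, so it succeeds with negligible probability for $\Pi$. □

*Proof of Theorem 4.1:* An algorithm as in (i) or (ii) would give, by Proposition 4.1, a solver excluded by Proposition 4.2. □

*Remark 4.1:* Both exponents are attained by known methods. On a normalized instance, a projected gradient step of unit stepsize lowers the cost by at least $\operatorname{res}^2/2$. So $1+2\varepsilon^{-2}$ steps suffice for the residual.

For the gap, we recall the argument of [22, 11] in the setting of [4]. Let (P) be strictly feasible, let $\Delta:=\max_Ff-\min_Ff$, and put $\mu:=\varepsilon/(2n)$. Start at the analytic centre. At a point $x$, with $X:=\operatorname{diag}(x)$ and $e:=(1,\dots,1)^t$, move to $x^+:=x+Xd$, where $d$ solves the trust region problem

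$$\min f(x+Xd)-\mu e^td;\qquad AXd=0;\qquad\|d\|\le1/4.$$

By Lemma 2.1 and relations (2.6), (2.7) of [4], there are multipliers $y$ and $\nu\ge0$ such that

$$X(\nabla f(x^+)+A^ty)=\mu e-\nu d,$$

and the cost of the subproblem decreases by at least $\nu/32$. If $\nu\ge2\mu$, the function $f-\mu\sum_i\log x_i$ decreases by at least $\nu/32-\mu/24\ge\mu/48$. Its total decrease is at most $\Delta$. If $\nu<2\mu$, then $\nabla f(x^+)+A^ty>0$ and $\operatorname{gap}(x^+)\le2n\mu=\varepsilon$. Hence $1+96n\Delta/\varepsilon$ subproblems suffice.

Under (H1) and (H2), no polynomial time rule for the radius, the linesearch or the starting point can lower this exponent while keeping a polynomial dependence on $L$. Since $\Delta\le1$ on normalized instances, the same holds for the relative criterion $\operatorname{gap}\le\varepsilon\Delta$.

*Remark 4.2:* A normalized multilinear $f$ defines a game with pairwise interactions, in which each of $n$ players chooses a bit and all pay $f$. At a mixed profile, the gap is the sum of the players' regrets. Letting a player switch whenever this gains more than $\varepsilon$ yields an $\varepsilon$-Nash equilibrium within $1/\varepsilon$ moves. By Theorem 4.1 (ii), under (H1) and (H2), even a mixed $\varepsilon$-equilibrium cannot be found in time $L^{O(1)}\varepsilon^{-1+\beta}$.

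*Remark 4.3:* The result extends to unconstrained minimization through the forward-backward envelope [15]. For a normalized instance and $x\in\mathbb R^n$, let $y(x)$ be the projection of $x-\frac12\nabla f(x)$ on the cube, and put

$$\hat f(x):=f(x)+\nabla f(x)^t(y(x)-x)+\|y(x)-x\|^2.$$

Then $\nabla\hat f(x)=(2I-Q)(x-y(x))$ is 8-Lipschitz. As $\hat f(x)\ge f(y(x))$ and $\hat f(0)\le f(0)$, we have $\hat f(0)-\inf\hat f\le1$. The vector $\nabla\hat f(x)-\nabla f(y(x))$ is normal to the cube at $y(x)$, so $\operatorname{res}(y(x))\le\|\nabla\hat f(x)\|$. Under (H1) and (H2), the exponent 2 of the oracle bound in [5] is therefore also optimal for explicitly given piecewise quadratic functions, among algorithms polynomial in $L$.
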